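\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\pinull}{\pi_{\mathrm{null}}}
\newcommand{\hpinull}{\hat\pi_{\mathrm{null}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}_\uparrow}
\newcommand{\BS}{\mathrm{BS}}
\newcommand{\Reg}{\mathrm{Reg}_{\G}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Brier regret without uniform convergence in multiple testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Isotonic regression on the spacings of $m$ $p$-values yields a probability forecast for each null hypothesis.
Wadekar and Soloff proved that its Brier regret is of order $m^{-1/2}$, plus the error in the estimated null proportion, using the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant.
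We give a short, self-contained proof that needs no concentration or maximal inequality.
We match a fresh $p$-value to one of the next few observed $p$-values and then complete a square.
The only probability calculations are the chance that the fresh point has a high rank, and the mean and variance of a beta distribution.
The assumptions are unchanged, and the constant improves from $\sqrt{2\pi}$ to $3/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An estimated local false discovery rate is a forecast of whether a null hypothesis is true, made without ever seeing the truth of any hypothesis.
\citet{ws2026} show that such forecasts can nevertheless carry finite-sample guarantees.
Their main result (Theorem~4 there) concerns the predictor $\hat g$ obtained by isotonic regression on rescaled $p$-value spacings.
It bounds the excess Brier score of $\hat g$ over the best monotone predictor:
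\begin{equation}\label{eq:ws}
    \EE\left[\Reg(\hat g)\right]\le \sqrt{\frac{2\pi}{m}}+2\,\EE|\hpinull-\pinull|.
\end{equation}
Here $\hpinull$ is an arbitrary estimate of the null proportion $\pinull$, and the true local false discovery rate need not be monotone.

Their proof controls $\hat g$ by controlling all monotone predictors at once.
It recasts $\hat g$ as the minimizer of a plug-in risk, bounds the regret by the supremum of an empirical process, and integrates by parts to reach the Kolmogorov--Smirnov statistic.
It then integrates the tail bound of \citet{dkw1956}, with the sharp constant of \citet{massart1990}.
That inequality is by far the deepest ingredient, and it is the source of the constant $\sqrt{2\pi}$.

We show that no supremum has to be controlled.
Moving a fresh $p$-value to the right can only increase a monotone predictor.
If we move it onto an observed $p$-value, a population average is replaced by a \emph{weighted} sample average.
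Because least squares is quadratic, the price of the weights is just their variance.

\paragraph{Our contributions.} There are two.
\begin{enumerate}
    \item We give a \textbf{second-moment proof} of \eqref{eq:ws}, for every $m$ and every estimator $\hpinull$, with a smaller constant (Theorem~\ref{thm:main}). The entire proof is in Appendix~\ref{app:main}.
    \item The December 2026 revision of \citet{ws2026} also states a pathwise bound, and it displays \eqref{eq:ws} with coefficient $1$ on the last term. As a complement, we prove sharper forms of both statements by elementary means (Theorem~\ref{thm:path}). The proof of \eqref{eq:ws} does not use this complement.
\end{enumerate}

\paragraph{Related work.} The estimator goes back to \citet{broberg2005} and \citet{strimmer2008}; see also \citet{soloff2024}.
From \citet{ws2026} we keep two observations, both rederived below: the label-free formula for the Brier score, and the comparison of a monotone function with its right-endpoint Riemann sum.
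\citet{reeve2024} gives a short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality, which shortens the original route while leaving its steps in place.

The devices we combine are familiar from other problems.
Using the negative quadratic term of least squares to absorb noise is the idea behind the offset complexities of \citet{liang2015}.
Our weights are one-sided versions of the catchment-area weights of nearest-neighbor matching \citep{abadie2006,lin2023}, and their law is a basic fact about uniform spacings \citep{pyke1965}.
Balancing the length of a window against the variance of its average is standard in isotonic regression, usually together with the min-max formula and a maximal inequality \citep{zhang2002,chatterjee2015}.
For observed, bounded labels, \citet{kotlowski2017} obtain bounds of order $m^{-1/2}$ by a leave-one-out analysis.
We are not aware of an earlier use of matching to bound the regret of isotonic regression.

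\section{Framework: isotonic calibration with hidden labels}\label{sec:framework}

We work in the two-groups model of \citet{ws2026}.
The pairs $(p_1,Y_1),\ldots,(p_m,Y_m)$ are independent copies of a pair $(p,Y)\in[0,1]\times\{0,1\}$, and only the $p_i$ are observed.
The label $Y=1$ marks a true null and has probability $\pinull$.
Given $Y=1$, the $p$-value is uniform on $[0,1]$.
As in that paper, $p$ has a marginal density, so ties have probability zero.
We write $F$ for both the cdf and the law of $p$, and $F_m$ for the empirical version.

\subsection{Brier regret}

Let $\G$ be the set of nondecreasing functions from $[0,1]$ to $[0,1]$.
Since $Y^2=Y$ and null $p$-values are uniform, expanding the square in the Brier score of a predictor $g$ gives
\begin{equation}\label{eq:brier}
    \BS(g):=\EE\left[(Y-g(p))^2\right]=\pinull+\int g^2\dd F-2\pinull\int_0^1 g\dd u.
\end{equation}
The Brier regret is $\Reg(g)=\BS(g)-\inf_{h\in\G}\BS(h)$, which is at most $1$.
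A fitted predictor is scored on a pair $(p,Y)$ independent of the data, so its score and its regret are random variables.

\subsection{Least squares on pseudo-labels}

Sort the $p$-values as $p_{(1)}\le\cdots\le p_{(m)}$ and put $p_{(0)}=0$.
The pseudo-label attached to $p_{(r)}$ is $\widetilde Y_{(r)}=m\hpinull(p_{(r)}-p_{(r-1)})$, and $\widetilde Y_i$ denotes the one attached to $p_i$.
The fitted values are
\begin{equation}\label{eq:ls}
    \widehat\theta=\operatorname*{argmin}_{0\le\theta_1\le\cdots\le\theta_m\le1}\ \sum_{r=1}^m\left(\theta_r-\widetilde Y_{(r)}\right)^2.
\end{equation}
The isotonic calibration estimator $\hat g\in\G$, written $\widehat{\mathrm{lfdr}}_\uparrow$ by \citet{ws2026}, equals $\widehat\theta_r$ on $(p_{(r-1)},p_{(r)}]$.
It equals $\widehat\theta_1$ at $0$, and it equals $1$ on $(p_{(m)},1]$.

\section{Isotonic calibration and nearest-neighbor matching}\label{sec:results}

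\subsection{Brier regret guarantee}

Since $3/2<\sqrt{2\pi}$, the following result contains \eqref{eq:ws}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:framework}, let $m\ge1$ and let $\hpinull$ be any estimator with values in $(0,1]$. Then
\[
    \EE\left[\Reg(\hat g)\right]\le\frac{3}{2\sqrt m}+2\,\EE|\hpinull-\pinull|.
\]
Hence the expected regret tends to zero as $m\to\infty$ whenever $\hpinull\to\pinull$ in $L_1$.
\end{theorem}

No shape constraint is placed on the density of $p$, and $\hpinull$ may be computed from the same $p$-values as $\hat g$.

The proof is in Appendix~\ref{app:main}.
The troublesome term in \eqref{eq:brier} is $\int\hat g^2\dd F$, which evaluates $\hat g$ at a fresh $p$-value.
We move this fresh point to one of the next $k$ observed $p$-values, chosen at random.
The move runs off the end of $[0,1]$ with probability about $k/(2m)$, and it gives the observed points weights with mean $1$ and variance at most $1/k$.
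Apart from the error in $\hpinull$, the expected regret is at most the sum of these two quantities, and we take $k\approx\sqrt m$.

\subsection{A pathwise complement}

The revised version of \citet{ws2026} records that $\Reg(\hat g)\le2\|F_m-F\|_\infty+2|\hpinull-\pinull|$ for every sample.
The first inequality in our proof of Theorem~\ref{thm:main} also yields a bound of this kind.
Put $D^+=\sup_t\,(F_m(t)-F(t))$ and $D^-=\sup_t\,(F(t)-F_m(t))$, so that $D^++D^-\le2\|F_m-F\|_\infty$.

\begin{theorem}\label{thm:path}
For all $p_1,\ldots,p_m\in(0,1)$ and $\hpinull\in(0,1]$,
\[
    \Reg(\hat g)\le D^++D^-+|\hpinull-\pinull|.
\]
In the setting of Theorem~\ref{thm:main}, it follows that $\EE[\Reg(\hat g)]\le 2/\sqrt m+\EE|\hpinull-\pinull|$.
\end{theorem}

Appendix~\ref{app:path} contains the proof.

\section{Discussion}

Two features of isotonic calibration explain its regret guarantee.
Monotonicity lets us move a fresh point onto the sample, and the curvature of least squares absorbs the uneven weights that result.
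Both steps hold for each realization of the data.
For this reason, neither the dependence among the pseudo-labels nor the dependence of $\hpinull$ on the sample needs any attention.

\paragraph{Limitations and future directions.} The moment calculations use independence, so Theorem~\ref{thm:path} is the natural starting point for dependent $p$-values.
We also do not improve the rate $m^{-1/2}$, although the theory for independent errors \citep{zhang2002} suggests $m^{-2/3}$.
It would be interesting to know whether a matching rule that adapts to the spacings reaches that rate as easily.

\appendix

\section{Proofs of technical results}

Throughout, $\delta=|\hpinull-\pinull|$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the matching step.

\begin{lemma}\label{lem:match}
For each integer $1\le k<m$, there are functions $w_1,\ldots,w_m,\rho$ of the sample such that, almost surely,
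\begin{equation}\label{eq:match}
    \int h\dd F\le\frac1m\sum_{i=1}^m w_i\,h(p_i)+\rho\qquad\text{for all }h\in\G,
\end{equation}
and
\[
    \EE[w_i\mid p_i]=1,\qquad
    \EE\left[(w_i-1)^2\right]=\frac{m-k}{k(m+1)},\qquad
    \EE[\rho]=\frac{k+1}{2(m+1)}.
\]
\end{lemma}

\begin{proof}
Join the ends of $[0,1]$ to form a circle, oriented in the increasing direction.
Let $A_i$ be the arc that ends at $p_i$ and starts at the $k$th sample point before it, and set $w_i=mF(A_i)/k$.
Given $p_i$, the $m-1$ numbers $(F(p_i)-F(p_j))\bmod 1$, $j\ne i$, are independent uniforms, and $F(A_i)$ is the $k$th smallest of them.
It is therefore $\mathrm{Beta}(k,m-k)$, with mean $\frac km$ and variance $\frac{k(m-k)}{m^2(m+1)}$.
This gives the two moments of $w_i$.

Now draw $p\sim F$ and $J\sim\mathrm{Unif}\{1,\ldots,k\}$, independently of each other and of the sample.
Move $p$ forward to the $J$th sample point after it, and call that point $p^*$.
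The point $p_i$ is one of the $k$ possible destinations exactly when $p\in A_i$.
So, given the sample, $p^*=p_i$ with probability $F(A_i)/k=w_i/m$.
Let $W$ be the event that the move passes through $1$, and let $\rho$ be its probability given the sample.
Outside $W$ we have $p\le p^*$, so every $h\in\G$ satisfies
\[
    h(p)\le h(p^*)+1_W.
\]
Averaging over $p$ and $J$ gives \eqref{eq:match}.
Finally, $W$ occurs exactly when $p$ is among the $J$ largest of $p,p_1,\ldots,p_m$.
The rank of $p$ is uniform, so $\EE[\rho]=\EE[J]/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The regret is at most $1$, so we may assume $m\ge3$.
Fix a nonrandom $g\in\G$, and write $a_i=\hat g(p_i)$ and $b_i=g(p_i)$.
On each interval $(p_{(r-1)},p_{(r)}]$, the function $g-\hat g$ is largest at the right endpoint, and on $(p_{(m)},1]$ it is nonpositive.
Hence
\begin{equation}\label{eq:basic}
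    \hpinull\int_0^1(g-\hat g)\dd u
    \le\frac1m\sum_{i=1}^m\widetilde Y_i\,(b_i-a_i)
    \le\frac1m\sum_{i=1}^m a_i(b_i-a_i).
\end{equation}
The second inequality is the first-order condition for \eqref{eq:ls}: the objective cannot decrease as we move from its minimizer $a$ toward the feasible point $b$.
Since $|g-\hat g|\le1$, combining \eqref{eq:brier} and \eqref{eq:basic} gives
\[
    \BS(\hat g)-\BS(g)\le\int\hat g^2\dd F-\int g^2\dd F-\frac2m\sum_{i=1}^m a_i(a_i-b_i)+2\delta.
\]
Bound the first integral by Lemma~\ref{lem:match}, with $h=\hat g^2$ and $k=\lceil\sqrt m\,\rceil<m$.
The second integral equals $\EE[w_ib_i^2]$ for each $i$, because $\EE[w_i\mid p_i]=1$.
Therefore
\[
    \EE[\BS(\hat g)]-\BS(g)\le\frac1m\sum_{i=1}^m\EE\left[w_i(a_i^2-b_i^2)-2a_i(a_i-b_i)\right]+\EE[\rho]+2\,\EE[\delta].
\]
Completing the square and using $0\le a_i+b_i\le2$,
\[
    w_i(a_i^2-b_i^2)-2a_i(a_i-b_i)=(w_i-1)(a_i+b_i)(a_i-b_i)-(a_i-b_i)^2\le(w_i-1)^2.
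\]
The moments in Lemma~\ref{lem:match} now give
\[
    \EE[\BS(\hat g)]-\BS(g)
    \le\frac{1}{m+1}\left(\frac mk+\frac{k-1}{2}\right)+2\,\EE[\delta]
    \le\frac{3}{2\sqrt m}+2\,\EE[\delta],
\]
since $m/k\le\sqrt m$ and $k-1\le\sqrt m$.
As $g\in\G$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

\begin{proof}
Inequality \eqref{eq:basic} is deterministic.\footnote{It also holds with ties, ranked in any order, because we still have $\hat g(p_{(r)})=\widehat\theta_r$. Indeed, if $p_{(r)}=p_{(r+1)}$, then $\widetilde Y_{(r)}\ge0=\widetilde Y_{(r+1)}$. This forces $\widehat\theta_r=\widehat\theta_{r+1}$, since otherwise replacing both by their average would lower the objective in \eqref{eq:ls}.}
Fix $g\in\G$. We claim that some $\psi\in\G$ satisfies
\begin{equation}\label{eq:psi}
    \BS(\hat g)-\BS(g)\le\int(\hat g^2-\psi)\dd(F-F_m)+\delta.
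\end{equation}
In both cases below we use the identity $2\hat g(g-\hat g)=g^2-\hat g^2-(g-\hat g)^2$.

Suppose first that $\hpinull\ge\pinull$.
Applying \eqref{eq:basic} to the zero predictor shows that $\int\hat g^2\dd F_m\le\hpinull$.
Applying it to $g$ then gives
\[
    2\pinull\int_0^1(g-\hat g)\dd u
    \le\left(1-\frac{\delta}{\hpinull}\right)\int(g^2-\hat g^2)\dd F_m
    \le\int(g^2-\hat g^2)\dd F_m+\delta.
\]
By \eqref{eq:brier}, this proves \eqref{eq:psi} with $\psi=g^2$.

Suppose next that $\hpinull<\pinull$, and put $e=\max\{g-\hat g,0\}$.
We have $2(g-\hat g)\le1+e^2$, and the density of $F$ is at least $\pinull\ge\delta$ almost everywhere.
Writing $\pinull=\hpinull+\delta$ and using \eqref{eq:basic},
\[
    2\pinull\int_0^1(g-\hat g)\dd u\le\int(g^2-\hat g^2-e^2)\dd F_m+\delta+\int e^2\dd F.
\]
This proves \eqref{eq:psi} with $\psi=g^2-e^2$.
This function takes values in $[0,1]$, and it is nondecreasing because $\psi(t)=\max_{0\le s\le\hat g(t)}s\,(2g(t)-s)$.

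Any $h\in\G$ is an average $\int_0^1 1\{h>s\}\dd s$ of indicators of intervals of the form $(t,1]$ or $[t,1]$.
Hence $-D^-\le\int h\dd(F-F_m)\le D^+$.
Using this for $h=\hat g^2$ and $h=\psi$ in \eqref{eq:psi} gives the pathwise bound.

It remains to show that $\EE[D^\pm]\le1/\sqrt m$, for which we use the classical path count of \citet{gk1951}.
Let $F_m'$ be an independent copy of $F_m$.
Then $m(F_m-F_m')$ traces a uniformly random path with $m$ steps up and $m$ steps down.
Reflection after the first visit to level $j\ge1$ shows that exactly $\binom{2m}{m+j}$ such paths reach that level.
By Jensen's inequality,
\[
    m\,\EE[D^+]\le\EE\left[\sup_t\, m\,(F_m(t)-F_m'(t))\right]
    =\sum_{j=1}^m\frac{\binom{2m}{m+j}}{\binom{2m}{m}}
    \le\frac{4^m}{2\binom{2m}{m}}\le\sqrt m.
\]
The last step is an equality at $m=1$ and follows by induction from $\frac{2m+2}{2m+1}\le\sqrt{\frac{m+1}{m}}$.
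The same argument applies to $D^-$.
\end{proof}

\end{document}
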